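# The Price of Uncoordinated Block Selection in Distributed Big-Data Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex multi-agent problems with $B$ blocks of variables, in which each of $N$ agents evaluates one block of its local gradient per iteration. Block methods are attractive because the block-wise Lipschitz constant $\lambda$ of the gradient can be $B$ times smaller than the global one, $L$. We ask how much of this advantage survives when the agents choose their blocks without coordination, as in Block-SONATA. For fixed $N$ and large $B$, we prove that the optimal number of iterations to reach an $\epsilon$-stationary point from an initial gap $\Delta$ is $\Theta(BL^{1-1/N}\lambda^{1/N}\Delta/\epsilon^2)$. A common random choice of blocks gives $\Theta(B\lambda\Delta/\epsilon^2)$ instead. The upper bound is attained by a new scheme that updates only the blocks that all agents happen to select, and it allows constraints and Difference-of-Convex (DC) regularizers. The lower bound holds for all randomized algorithms, even with unlimited communication.

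## I. Introduction

A network of $N$ agents has to solve

$$
\min_{x}\; U(x)\triangleq\underbrace{\sum_{i=1}^N f_i(x)}_{F(x)}+\sum_{\ell=1}^B\big(r_\ell^+(x_\ell)-r_\ell^-(x_\ell)\big)\quad\text{s.t. } x_\ell\in\mathcal K_\ell,\ \ \ell\in[B].\tag{P}
$$

Here $[B]=\{1,\dots,B\}$, and $x$ consists of blocks $x_\ell\in\mathbb R^d$. The smooth, possibly nonconvex cost $f_i$ is private to agent $i$. The regularizers and the constraints are public.

Notarnicola, Sun, Scutari and Notarstefano [1] introduced Block-SONATA for instances of (P) in which a full gradient is too expensive to compute or to send. Each agent handles one block per iteration and picks it independently of the others. They proved asymptotic convergence; see also [2].

Working on blocks has two possible benefits: (i) iterations are cheaper; and (ii) steps can be longer, since they are limited by $\lambda$ rather than by $L$. Only the second lowers the worst-case total work of centralized coordinate descent below that of gradient descent. It relies on an exact block of $\nabla F$, which uncoordinated agents rarely obtain. This raises the question we study: *how much of benefit (ii) can any algorithm retain without coordination?*

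The existing theory does not settle it. Randomized coordinate methods [3]–[5] exploit $\lambda$, but on a network they make all agents use the same block. Independent block sampling is studied in [6] for convex costs, and independent sparsification in [7] for nonconvex ones. Independence reduces variance there, but the rates involve global constants, and for fixed $N$ the nonconvex guarantee is of order $BL\Delta/\epsilon^2$. The methods of [8], [9] use finer smoothness information, but they either coordinate the agents or compress a preconditioned full gradient. The lower bounds for compressed communication [10]–[12] are stated through global constants as well. In finite-sum lower bounds such as [13], [14], the algorithm chooses a component and receives its whole gradient. We know of no upper or lower bound that determines the role of $\lambda$ under uncoordinated selection.

We answer the question exactly. For fixed $N$, the optimal iteration counts are as follows, in units of $\Delta/\epsilon^2$.

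| Block selection | Complexity | Case $\lambda=L/B$ |
|---|---|---|
| Common and random | $\Theta(B\lambda)$ | $L$ |
| **Uncoordinated** | $\Theta(BL^{1-1/N}\lambda^{1/N})$ | $B^{1-1/N}L$ |
| Deterministic | $\Theta(BL)$ | $BL$ |

Our contribution is the middle row. The outer rows are benchmarks, with classical upper bounds and with lower bounds that come from the same construction. Thus two uncoordinated agents can be $\sqrt B$ times slower than two agents sharing a random seed. With about $\log_2(L/\lambda)$ uncoordinated agents, benefit (ii) is lost up to logarithmic factors. The exponent $1/N$ is that of an $N$-fold birthday coincidence: waiting for all agents to select the same block is optimal.

## II. Problem Setup

We write $\nabla_\ell$ for the gradient with respect to block $\ell$, and $\mathcal K=\prod_\ell\mathcal K_\ell$. A function is *$(L,\lambda)$-smooth* if its gradient is $L$-Lipschitz and each $\nabla_\ell$ is $\lambda$-Lipschitz in $x_\ell$ when the other blocks are fixed.

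**Assumption II.1 (On Problem (P)).**

1. $F$ is $(L,\lambda)$-smooth on $\mathbb R^{dB}$, with $L/B\le\lambda\le L$.
2. Each $\mathcal K_\ell$ is closed and convex. The functions $r_\ell^\pm:\mathbb R^d\to\mathbb R$ are convex, and $r^-_\ell$ is differentiable.
3. The common starting point $x^0\in\mathcal K$ satisfies $U(x^0)-\inf_{\mathcal K}U\le\Delta$.

For convex $F$, the best constants always lie in this range [3]. Unlike [1], we assume neither bounded gradients nor coercivity.

To measure stationarity, fix $\beta>0$ and set

$$
h_\ell(x)\triangleq\operatorname*{argmin}_{h:\;x_\ell+h\in\mathcal K_\ell}\ \big\langle\nabla_\ell F(x)-\nabla r_\ell^-(x_\ell),h\big\rangle+\frac\beta2\|h\|^2+r_\ell^+(x_\ell+h).\tag{1}
$$

The residual $G_\beta(x)\triangleq\beta\|h(x)\|$ vanishes exactly at stationary points. Without constraints and regularizers it equals $\|\nabla F(x)\|$.

*On the algorithms:* At iteration $t=0,\dots,T-1$, agent $i$ has a block $\ell_i^t$. It chooses a point $x^t_{(i)}$ and obtains $\nabla_{\ell_i^t}f_i(x^t_{(i)})$. After $T$ iterations the algorithm returns a point $\hat x$.

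For the lower bounds we are as generous as possible. The points may be arbitrary measurable functions of all earlier replies to all agents, of internal randomness, and of the entire past and future selections. The agents also receive the values $f_i(x^t_{(i)})$ and the full gradients $\nabla f_i(x^0)$. This class contains Block-SONATA with linearized surrogates, on any network.

*On the block selection:* A *rule* is a joint law for the sequences $(\ell_i^t)_{t\ge0}$, fixed in advance and independent of the costs. It is *homogeneous* if $p_{i\ell}\triangleq\Pr(\ell_i^t=\ell)$ does not depend on $t$.

**Assumption II.2 (Uncoordinated rule).** The rule is homogeneous, and the $N$ sequences are mutually independent.

Each sequence may have arbitrary dependence across time. The assumption covers uniform sampling, importance sampling and random reshuffling. It also covers any periodic order that each agent enters at its own uniformly random position.

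`Sparse regression:` Let $F(x)=\|b-Ax\|^2$ with equicorrelated features, that is, $A^\top A=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top$. Then $L=2(1-\varrho+\varrho dB)$ and $\lambda=2(1-\varrho+\varrho d)$. Hence $L/\lambda\ge B/2$ as soon as $\varrho d\ge1$.

## III. Algorithmic Design

We first quantify the step that a random set of exact block gradients permits. We then show how uncoordinated agents obtain such a set. All proofs are in the Appendix.

### A. Descent along a random set of blocks

Let $h_S$ be the vector $h$ with the blocks outside $S$ set to zero. The next lemma is an expected separable overapproximation in the sense of [5].

**Lemma III.1.** Let $S\subseteq[B]$ be random, with a law invariant under permutations of the blocks. Suppose that $\Pr(\ell\in S)=p$ and $\Pr(\ell,\ell'\in S)\le p^2$ for $\ell\ne\ell'$. Under Assumption II.1, for all $x$ and $h$,

$$
\mathbb E F(x+h_S)\le F(x)+p\langle\nabla F(x),h\rangle+\frac p2(9\lambda+8pL)\|h\|^2 .
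$$

So a fraction $p\approx\lambda/L$ of the blocks, updated with step-size of order $1/\lambda$, makes as much progress as a full gradient step.

### B. Block-Meet: Waiting for coincidences

If the agents keep $x$ fixed for $\tau\le B$ iterations, a given block is selected by all of them with probability about $(\tau/B)^N$. We choose $\tau$ so that this probability is at least of order $\lambda/L$:

$$
\tau\triangleq\Big\lceil2B\Big(\frac{\lambda}{2L}\Big)^{1/N}\ln(2N)\Big\rceil,\qquad p\triangleq\Big(1-\big(1-\tfrac1B\big)^\tau\Big)^N,\qquad\beta\triangleq9\lambda+8pL.
$$

We state the scheme for a complete graph; Remark III.3 treats other networks.

> **Algorithm 1: Block-Meet.** Every agent sets $x=x^0$ and repeats the following phase.
>
> **Sampling:** For $\tau$ iterations, agent $i$ draws $\ell_i^t$ uniformly and independently, and broadcasts $\ell_i^t$ and $\nabla_{\ell_i^t}f_i(x)$.
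>
> **Local optimization:** Let $S$ be the set of blocks that every agent drew during the phase. For $\ell\in S$, each agent forms $\nabla_\ell F(x)$ and solves (1). It then sets $x\leftarrow x+h(x)_S$.

**Theorem III.2.** Let Assumption II.1 hold and let $\epsilon^2\le L\Delta$. Run $\lceil52L\Delta/\epsilon^2\rceil$ phases, and let $\hat x$ be the starting point of a uniformly chosen phase. Then $\mathbb E\,G_\beta(\hat x)^2\le\epsilon^2$, and the number of iterations is at most

$$
212\,\ln(2N)\;B\,L^{1-1/N}\lambda^{1/N}\,\frac{\Delta}{\epsilon^2}.
$$

**Remark III.3.** On a strongly connected digraph, give each source $\tau+N$ iterations after the sampling step. During them, every agent forwards that source's messages in order, one per iteration. This delivers all messages and lengthens a phase by $N(\tau+N)$ iterations, a constant factor for fixed $N$.

The rule can also be made essentially cyclic, as [1] requires. Let each agent spend every second iteration on a cyclic sweep started at a uniformly random block. This doubles the cost and preserves Assumption II.2.

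## IV. Lower Bounds

**Theorem IV.1.** There is an absolute constant $c>0$ with the following property. Let $B\ge40(2N+1)^2$, $L/B\le\lambda\le L$ and $\epsilon^2\le cL\Delta/N^3$. Suppose that one of the following holds:

1. the rule satisfies Assumption II.2 and $T\le cN^{-3}BL^{1-1/N}\lambda^{1/N}\Delta/\epsilon^2$;
2. the rule is homogeneous and $T\le cN^{-6}B\lambda\Delta/\epsilon^2$;
3. the rule is deterministic and $T\le cN^{-4}BL\Delta/\epsilon^2$.

Then there is a block size $d$ such that every $T$-iteration algorithm has

$$
\Pr\big(\|\nabla F(\hat x)\|>2\epsilon\big)\ge\tfrac12
$$

on some instance satisfying Assumption II.1. The instance has $x^0=0$, no constraints and no regularizers, and every $f_i$ is also $(L,\lambda)$-smooth.

Case 1 matches Theorem III.2. Case 2 is matched by Block-Meet with common draws, whose parameters and analysis are those for $N=1$. Case 3 is matched by taking one gradient step per sweep. For large networks we have the following uniform version.

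**Corollary IV.2.** Let $\nu=\min\{N,\lceil\log_2(2L/\lambda)\rceil\}$, $B\ge40(2\nu+1)^2$ and $\epsilon^2\le cL\Delta/\nu^3$. On a complete graph, the optimal complexity under uncoordinated rules is $BL^{1-1/N}\lambda^{1/N}\Delta/\epsilon^2$ up to a factor $O(\nu^3\ln(2\nu))$.

The difficulty in case 1 is that the local gradients add up to $\nabla F$. Some agent therefore always sees part of the next useful direction. We bury that direction under quadratic *masks*, which cancel only when all $N$ agents contribute to the same block.

The quadratic chains and product gates below follow [15], and the random rotation follows [13], [16]. The masks are inspired by additive secret sharing, and are built from a variant of the creation operators of free probability [17].

### A. A masked chain

Fix $J=2N+1$, an integer $m\ge20J^2$ and a depth $D$. Define *words* recursively:

- the words of depth $0$ are the pairs $(\ell,j)\in[m]\times[J]$;
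- if $\omega$ is a word of depth less than $D$ that does not begin with $\ell\in[m]$, and $i\in[N]$, then $(\ell,i,\omega)$ is a word of depth one more.

Let $\mathcal X$ be the Euclidean space with orthonormal basis $\{e_\omega\}$ indexed by the words. Let $P_\ell$ project onto the words beginning with $\ell$, which form *slot* $\ell$.

Set $C_{\ell i}e_\omega=e_{(\ell,i,\omega)}$ if this is a word, and $C_{\ell i}e_\omega=0$ otherwise. The ranges of the $C_{\ell i}$ are orthogonal to each other and to depth $0$. If $y$ is supported on depths less than $D$, then $C_{\ell i}^\top C_{\ell i}y=(I-P_\ell)y$. The masks are

$$
M_i\triangleq\frac1{\sqrt m}\sum_{\ell=1}^m\Big(C_{\ell i}-\frac1N\sum_{i'=1}^NC_{\ell i'}\Big).
$$

They satisfy $\sum_iM_i=0$, $\|M_i\|\le1$ and $P_\ell M_iP_\ell=0$.

Let $Q$ be the symmetric tridiagonal matrix with $s^\top Qs=s_1^2+\sum_{j<J}(s_{j+1}-s_j)^2$. Its absolute row sums are at most $4$, and $(Q^{-1})_{jj'}=\min\{j,j'\}$. Define a symmetric operator $H$, equal to zero at positive depths, by

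$$
(Hy)_{(\ell,j)}\triangleq\frac1{m-1}\sum_{\ell'\ne\ell}\sum_{j'}Q_{jj'}\,y_{(\ell',j')}.
$$

Then $P_\ell HP_\ell=0$. On the span of the unit vectors $v_j\triangleq m^{-1/2}\sum_\ell e_{(\ell,j)}$, the operator $H$ acts as $Q$. On the orthogonal complement its eigenvalues lie in $[-4/(m-1),0]$. Agent $i$ will see $H_i\triangleq H/N+M_i+M_i^\top$.

**Lemma IV.3 (On the masks).** Let $V_0=\operatorname{span}\{e_{(\ell,1)}:\ell\in[m]\}$. Let $V$ be obtained from $V_0$ by at most $D$ steps of the form

$$
V_{u+1}=V_u+\operatorname{span}\{P_{\ell_u}H_{i_u}y_u\},\qquad y_u\in V_u.
$$

Put $I_\ell=\{i_u:\ell_u=\ell\}$ and $\kappa=\frac1{Nm}\sum_\ell|I_\ell|$. If $I_\ell\ne[N]$ for every $\ell$, then

$$
|\langle v_J,y\rangle|\le(25\kappa)^N\|y\|\qquad\text{for all }y\in V.
$$

### B. The hard instance

The variable consists of $K$ matrices $Y_1,\dots,Y_K$, called *stages*. Each has $n$ columns in $\mathcal X$, and we use the Frobenius norm. Only the first column matters for optimization. The others are decoys that make blind guesses useless.

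Choose sets $\mathcal S_k\subseteq[B]$ of $m$ blocks. Store the rows of $Y_k$ that belong to slot $\ell$ in the $\ell$-th block of $\mathcal S_k$. Pad all blocks with idle coordinates to a common size $d$.

Let $\theta$ be the first basis vector of $\mathbb R^n$, and set

$$
s_j(Y)\triangleq v_j^\top Y\theta,\qquad z_k\triangleq s_J(Y_k)-\sqrt{1+\|Y_k\|^2/m^2},\qquad z_0\triangleq1.
$$

Fix two smooth nondecreasing functions:

- $\Psi$, with $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$ and $\Psi'\le2$;
- $\Phi$, with $0\le\Phi\le150$, $\Phi'=10$ on $[-1,11]$ and $\Phi'=0$ outside $[-2,12]$.

With $\mu\triangleq5/(m-1)$, define

$$
F\triangleq\sum_{k=1}^K\Big(\frac12\langle Y_k,(H+\mu I)Y_k\rangle-\Psi(z_{k-1})\Phi(s_1(Y_k))\Big),\qquad f_i\triangleq\frac FN+\sum_{k=1}^K\langle Y_k,M_iY_k\rangle .
$$

Then $\sum_if_i=F$, and

$$
\nabla_{Y_k}f_i=\Big(H_i+\frac{\alpha_k}NI\Big)Y_k-\frac1N(a_kv_1+b_kv_J)\theta^\top.\tag{2}
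$$

The coefficients are

$$
a_k=\Psi(z_{k-1})\Phi'(s_1(Y_k)),\qquad b_k=\Psi'(z_k)\Phi(s_1(Y_{k+1})),\qquad\alpha_k=\mu+\frac{b_k}{m^2\sqrt{1+\|Y_k\|^2/m^2}},
$$

with $b_K=0$.

**Lemma IV.4 (On the instance).**

1. $F(0)-\inf F\le150K$.
2. $F$ and all $f_i$ are $(C_0,C_0/m)$-smooth, for an absolute constant $C_0$.
3. If $\|\nabla F\|\le J^{-3/2}$ at some point, then $z_K\ge1$ there.

Let $O=\operatorname{diag}(O_1,\dots,O_B)$, where the $O_\ell$ are independent Haar orthogonal matrices, independent of the selections and of the algorithm's randomness. The next result reduces the lower bound to a property of the selections alone.

**Proposition IV.5.** Let $D=NT$ and $n=16m^2K(NT+1)\dim\mathcal X$. Run any $T$-iteration algorithm on the costs $f_i(O^\top\cdot)$. With probability at least $3/4$, the following implication holds.

If $\|\nabla F(O^\top\hat x)\|\le J^{-3/2}$, then there are times $0=t_0<t_1<\dots<t_K\le T$ such that, during each interval $[t_{k-1},t_k)$, either

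- **(a)** some block of $\mathcal S_k$ is selected by every agent, or
- **(b)** the agents make more than $Nm^{1-1/N}/50$ selections in $\mathcal S_k$.

## V. Conclusion

We determined the complexity of nonconvex optimization under uncoordinated block selection. Of the factor $L/\lambda$ that centralized coordinate descent gains over gradient descent, $N$ uncoordinated agents retain only the $N$-th root. Waiting for coincidences achieves this, and no amount of communication improves on it while the rule stays uncoordinated.

Our hard instance has nonconvex local costs and a block size exponential in $T$. The convex case, small block sizes, and randomized rules with time-varying marginals remain open.

## Appendix

### A. Proof of Lemma III.1

Condition on $|S|=b\ge1$. We generate $S$ by splitting $[B]$ uniformly at random into $b$ groups $W_u$ of nearly equal size, and drawing one block $\ell_u$ uniformly from each group. Note that $|W_u|\ge B/(2b)$.

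Given the groups, $h_{\{\ell_u\}}$ has mean $\bar h_u\triangleq h_{W_u}/|W_u|$. For any $w$, block smoothness and then global smoothness give

$$
\begin{aligned}
\mathbb EF(w+h_{\{\ell_u\}})&\le F(w)+\langle\nabla F(w),\bar h_u\rangle+\tfrac\lambda2\mathbb E\|h_{\ell_u}\|^2\\
&\le F(w+\bar h_u)+\tfrac L2\|\bar h_u\|^2+\tfrac\lambda2\mathbb E\|h_{\ell_u}\|^2 .
\end{aligned}
$$

Use this to replace the independent increments by their means, one at a time. Then apply global smoothness at $x$ to $\bar h=\sum_u\bar h_u$. Since $\|\bar h\|^2=\sum_u\|\bar h_u\|^2\le(2b/B)^2\|h\|^2$, averaging over the groups and over $b$ yields

$$
\mathbb EF(x+h_S)\le F(x)+p\langle\nabla F(x),h\rangle+\Big(\frac{p\lambda}2+\frac{4L\,\mathbb E|S|^2}{B^2}\Big)\|h\|^2 .
$$

To finish, use $\mathbb E|S|^2\le Bp+B^2p^2$ and $L/B\le\lambda$. ∎

### B. Proof of Theorem III.2

In one phase, an agent draws two given blocks with probability

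$$
1-2(1-1/B)^\tau+(1-2/B)^\tau\le\big(1-(1-1/B)^\tau\big)^2.
$$

By independence across agents, $S$ satisfies the hypotheses of Lemma III.1.

Strong convexity in (1) and convexity of $r^-_\ell$ give, with $r_\ell=r_\ell^+-r_\ell^-$ and $h=h(x)$,

$$
\langle\nabla_\ell F(x),h_\ell\rangle+r_\ell(x_\ell+h_\ell)-r_\ell(x_\ell)\le-\beta\|h_\ell\|^2 .
$$

Combining this with Lemma III.1, we obtain

$$
\mathbb E\,U(x+h_S)\le U(x)-\frac p{2\beta}G_\beta(x)^2.\tag{3}
$$

Let $q=(\lambda/2L)^{1/N}$ and $q_0=2^{-1/N}$. Then $q\le q_0$, $q_0\ge\frac12$ and $1-q_0\ge\frac1{2N}$. By convexity,

$$
-\ln(1-q)\le-\frac q{q_0}\ln(1-q_0)\le2q\ln(2N)\le\frac\tau B.
$$

Hence $p\ge q^N=\lambda/(2L)$, and so $2\beta/p\le52L$. Summing (3) over the phases gives $\mathbb E\,G_\beta(\hat x)^2\le\epsilon^2$.

Finally, $Bq\ge1/2$ implies $\tau\le4Bq\ln(2N)$, and there are at most $53L\Delta/\epsilon^2$ phases. ∎

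### C. Proof of Lemma IV.3

Put $E_u=P_{\ell_u}(H/N+M_{i_u})y_u$. We claim that $V_u=V_0+\operatorname{span}\{E_0,\dots,E_{u-1}\}$, that $V_u$ is supported on depths at most $u$, and that it is invariant under all $P_\ell$ and all $C_{\ell i}^\top$.

This holds for $u=0$. If it holds for $u$, then $P_{\ell_u}M_{i_u}^\top y_u\in V_u$, so the step amounts to adding $E_u$. This vector lies in one slot and has depth at most $u+1$. Moreover, each $C_{\ell i}^\top E_u$ is a multiple of $(I-P_{\ell_u})y_u\in V_u$. The claim follows by induction.

Consequently, every $w\in P_\ell V$ can be written as

$$
w=\gamma\,e_{(\ell,1)}+\sum_{i=1}^NP_\ell(H/N+M_i)w_i .
$$

Here $\gamma\in\mathbb R$, each $w_i\in V$ has depth less than $D$, and $w_i=0$ for $i\notin I_\ell$. Since $P_\ell HP_\ell=P_\ell M_iP_\ell=0$, we may assume $P_\ell w_i=0$. With $\bar w=\frac1N\sum_iw_i\in V$, we get

$$
w=\gamma\,e_{(\ell,1)}+P_\ell H\bar w+\frac1{\sqrt m}\sum_{i=1}^NC_{\ell i}(w_i-\bar w).\tag{4}
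$$

The last sum is the positive-depth part of $w$. If $1\le|I_\ell|\le N-1$, the Cauchy–Schwarz inequality gives

$$
m\|w\|^2\ge\sum_i\|w_i\|^2-N\|\bar w\|^2\ge\Big(\frac{N^2}{|I_\ell|}-N\Big)\|\bar w\|^2\ge\frac N{|I_\ell|}\|\bar w\|^2 .
$$

Thus $\|\bar w\|\le\sqrt{m|I_\ell|/N}\,\|w\|$. This is also true when $I_\ell$ is empty.

Let $\rho_j$ be the largest norm of the projection of $v_{j'}$ onto $V$, over $j'\ge j$. For $j\ge2$, identity (4) and the tridiagonal form of $Q$ give

$$
|w_{(\ell,j)}|=\frac{\sqrt m}{m-1}\Big|\sum_{j'}Q_{jj'}\langle v_{j'},\bar w\rangle\Big|\le5\rho_{j-1}\sqrt{|I_\ell|/N}\,\|w\|.
$$

Apply this to $w=P_\ell y$ for $y\in V$, and sum over the slots:

$$
|\langle v_j,y\rangle|\le\frac{5\rho_{j-1}}{\sqrt m}\sum_\ell\sqrt{|I_\ell|/N}\,\|P_\ell y\|\le5\sqrt\kappa\,\rho_{j-1}\|y\|.
$$

Since $\rho_j$ is nonincreasing in $j$, it follows that $\rho_j\le5\sqrt\kappa\,\rho_{j-1}$. With $\rho_1\le1$ and $J-1=2N$, we conclude that $\rho_J\le(25\kappa)^N$. ∎

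### D. Proof of Lemma IV.4

Part 1 follows from $H+\mu I\succeq0$ and $0\le\Psi\Phi\le150$.

For part 2, the quadratic terms have Hessians of bounded norm, with diagonal blocks of norm at most $\mu$. Consider a direction with stage components $h_k$.

- The square root in $z_k$ has first derivative at most $\|h_k\|/m$ and second derivative at most $\|h_k\|^2/m^2$ in absolute value.
- We have $|s_j(h_k)|\le\|h_k\|$. If the direction lies in one block, then $h_k$ lies in one slot, and $|s_j(h_k)|\le\|h_k\|/\sqrt m$.

The functions $\Psi$ and $\Phi$ and their first two derivatives are bounded. Hence the $k$-th product has second derivative $O(\|h_{k-1}\|^2+\|h_k\|^2)$, with an extra factor $1/m$ for single-block directions. Summing over $k$ proves part 2.

For part 3, we assume $z_{k-1}\ge1$ and show $z_k\ge1$. Drop the index $k$. Then $a=\Phi'(s_1)\ge0$, $0\le b\le300$ and $\mu\le\alpha\le7/m\le1/(2J^2)$.

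Let $s=(s_j(Y))_j$, and let $Y^\perp$ be the component of $Y$ orthogonal to all $v_j\theta^\top$. Sum (2) over $i$, and project onto the span of the $v_j\theta^\top$ and onto its complement. On the complement, $H+\alpha I\succeq I/(m-1)$. We obtain

$$
(Q+\alpha I)s=a\mathbf e_1+b\mathbf e_J+\xi,\qquad\|\xi\|\le J^{-3/2},\qquad\|Y^\perp\|\le m-1 .
$$

The matrix $\Gamma=(Q+\alpha I)^{-1}$ is entrywise nonnegative, being the inverse of a nonsingular M-matrix. We have $\Gamma=Q^{-1}-\alpha Q^{-1}\Gamma$, and $Q^{-2}\le J^2Q^{-1}$ entrywise. Therefore $\frac12Q^{-1}\le\Gamma\le Q^{-1}$ entrywise. In particular $|(\Gamma\xi)_j|\le1$, and

$$
s_j\ge\frac{a+b}2-1\ \text{ for all }j,\qquad s_1\le a+b+1,\qquad\|s\|\le J^2(a+b+1).
$$

So $s_1\ge-1$. If $s_1\le11$, then $a=10$. Otherwise $a+b\ge s_1-1>10$. In both cases $a+b\ge10$. Using $m\ge20J^2$, we get

$$
z\ge s_J-1-\frac{\|Y^\perp\|+\|s\|}m\ge\frac{a+b}2-3-\frac{a+b+1}{20}\ge1.\qquad∎
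$$

### E. Proof of Proposition IV.5

Condition on the selections and on the algorithm's randomness. Treat $\hat x$ as a query made at time $T$.

*Step 1: sampling the rotation gradually.* For each block $\ell$, take $NT+1$ independent standard Gaussian vectors in $\mathbb R^d$. We maintain a subspace $A_\ell\subseteq\mathbb R^d$ on which $O_\ell$ has been revealed. Given everything revealed so far, the $O_\ell$ are independent and uniform among the orthogonal maps that extend the revealed ones.

For a new query $x$, write $x_\ell=O_\ell a+x'$ with $a\in A_\ell$ and $x'\perp O_\ell A_\ell$. Then $O_\ell^\top x'$ is uniform on the sphere of radius $\|x'\|$ in $A_\ell^\perp$. Generate it by projecting the next unused Gaussian vector onto $A_\ell^\perp$ and rescaling, and add it to $A_\ell$.

Once the queries of an iteration have been processed, the function values and the unrotated replies $\nabla_\ell f_i(O^\top x)$ are determined. Reveal the images of these replies under $O_\ell$, and add the replies to $A_\ell$. Treat the initial gradients in the same way.

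This construction produces the correct law for the run. Moreover, *block $\ell$ of each unrotated query lies in the span of the Gaussian vectors of that block and of its unrotated replies from earlier iterations*, including the initial gradients.

Let $\mathcal R\subseteq\mathbb R^n$ be the span of all rows that the Gaussian vectors place in the matrices $Y_k$, and let $\Pi$ project onto $\mathcal R$. This subspace has a rotation-invariant law and dimension at most $K(NT+1)\dim\mathcal X$. Hence $\mathbb E\|\Pi\theta\|^2\le1/(16m^2)$. By Markov's inequality, with probability at least $3/4$,

$$
\|\Pi\theta\|\le\delta\triangleq\frac1{2m}.
$$

We work on this event, in unrotated coordinates.

*Step 2: the queries in one stage.* Let $t_0=0$. For $k\ge1$, let $t_k$ be the first time at which a query has $z_k>0$, with $t_k=\infty$ if there is none. Suppose $t_k<\infty$.

Before time $t_k$ we have $b_k=0$ and $\alpha_k=\mu$ in (2). Before time $t_{k-1}$ we also have $a_k=0$. The initial gradients vanish in the stages $k\ge2$, and are multiples of $v_1\theta^\top$ in stage $1$.

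By Step 1 and induction, the stage-$k$ parts of all queries and replies before time $\min\{t_{k-1},t_k\}$ have their rows in $\mathcal R$. We claim that every query up to time $t_k$ satisfies

$$
Y_k=y\theta^\top+Z,\qquad y\in V,\qquad\text{all rows of }Z\text{ lie in }\mathcal R.\tag{5}
$$

Here $V$ is built as in Lemma IV.3, with one step for each earlier selection in $\mathcal S_k$ made at time $t_{k-1}$ or later.

Indeed, suppose agent $i$ queries slot $\ell$ at a point of the form (5), before time $t_k$. By (2), the stage-$k$ part of the reply is

$$
P_\ell\Big(H_iy+\frac\mu Ny-\frac{a_k}Nv_1\Big)\theta^\top
$$

plus a matrix with rows in $\mathcal R$. Both $P_\ell y$ and $P_\ell v_1$ already lie in $V$. So adding $P_\ell H_iy$ to $V$ maintains (5). There are at most $NT=D$ steps.

*Step 3: opening a gate.* Suppose that neither (a) nor (b) holds during $[t_{k-1},t_k)$. This includes the case of an empty interval. Then Lemma IV.3 applies with $\kappa\le m^{-1/N}/50$, so that $(25\kappa)^N\le\delta$.

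In (5) we have $\|Z\theta\|\le\delta\|Z\|$. Every query at time $t_k$ therefore satisfies

$$
\begin{aligned}
s_J(Y_k)&\le\delta(\|y\|+\|Z\|),\\
\|Y_k\|^2&\ge(1-\delta)(\|y\|^2+\|Z\|^2)\ge\tfrac14(\|y\|+\|Z\|)^2.
\end{aligned}
$$

Thus $s_J(Y_k)\le\|Y_k\|/m$, and $z_k<0$. This contradicts the definition of $t_k$.

So $t_k<\infty$ implies that $t_{k-1}<t_k$ and that (a) or (b) holds. If $\|\nabla F(O^\top\hat x)\|\le J^{-3/2}$, then $t_K\le T$ by Lemma IV.4. Backward induction on $k$ completes the proof. ∎

### F. Proof of Theorem IV.1

Choose

$$
m=\max\Big\{20J^2,\Big\lceil\frac L{4\lambda}\Big\rceil\Big\},\qquad K=\Big\lfloor\frac{L\Delta}{2400\,C_0J^3\epsilon^2}\Big\rfloor,\qquad\sigma=\frac{8C_0J^{3/2}\epsilon}L .
$$

Then $m\le B/2$, $m\le20J^2L/\lambda$ and $m^{1/N}\le180(L/\lambda)^{1/N}$. For small $c$, we also have $K\ge1$, so $K$ is of order $L\Delta/(N^3\epsilon^2)$.

Use the costs $\frac{L\sigma^2}{4C_0}f_i(O^\top x/\sigma)$. By Lemma IV.4, they and their sum are $(L,\lambda)$-smooth, and the initial gap is at most $\Delta$. The gradient threshold $J^{-3/2}$ becomes $2\epsilon$.

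It suffices to choose the sets $\mathcal S_k$ so that times as in Proposition IV.5 exist with probability at most $1/4$. The algorithm then fails with probability at least $1/2$, and averaging over $O$ gives a fixed instance on which it does so.

For a homogeneous rule, let every $\mathcal S_k$ equal the set $\mathcal S$ of the $m$ blocks with the smallest values of $\sum_ip_{i\ell}$. Since $m\le B/2$, the inequality of arithmetic and geometric means gives

$$
\sum_ip_{i\ell}\le\frac{2N}B,\qquad\prod_ip_{i\ell}\le\Big(\frac2B\Big)^N\qquad(\ell\in\mathcal S).\tag{6}
$$

In particular, the total number $X$ of selections in $\mathcal S$ has $\mathbb EX\le2NmT/B$.

*Case 1.* Let $w=Bm^{-1/N}/4$. Call a time $t$ *marked* if agent $1$ selects some $\ell\in\mathcal S$ at time $t$, and every other agent selects $\ell$ at distance at most $w-1$ from $t$. By independence and (6), a given time is marked with probability at most

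$$
\sum_{\ell\in\mathcal S}(2w)^{N-1}\prod_ip_{i\ell}\le\frac{2m^{1/N}}B .
$$

Each of the $K$ disjoint intervals is longer than $w$, or satisfies (b), or contains a marked time. If the intervals exist, then

$$
K\le\frac Tw+\frac{50X}{Nm^{1-1/N}}+\#\{\text{marked times}\}.
$$

The right-hand side has mean at most $(4+100+2)Tm^{1/N}/B$. By Markov's inequality, the probability is at most $1/4$ when $T\le KBm^{-1/N}/424$. For small $c$, this covers the range in case 1.

*Case 2.* Each interval contains a selection in $\mathcal S$, so $K\le X$. This has probability at most $1/4$ when $T\le KB/(8Nm)$, which covers case 2.

*Case 3.* Let $w=\lfloor B/(2N)\rfloor$. At most $B/2$ blocks are selected during $[(k-1)w,kw)$, so we can choose $\mathcal S_k$ to avoid all of them. Since $[t_{k-1},t_k)$ contains a selection in $\mathcal S_k$, induction gives $t_k>kw$. The required times therefore do not exist when $T\le Kw$, which covers case 3. ∎

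### G. Proof of Corollary IV.2

If $\nu=N$, combine Theorems III.2 and IV.1. Otherwise,

$$
\tfrac12\le(\lambda/L)^{1/\nu}\le(\lambda/L)^{1/N}\le1 .
$$

For the lower bound, apply Theorem IV.1 to $\nu$ agents and give the others zero costs. For the upper bound, let each agent sweep cyclically from a uniformly random block. Take one full step (1) with $\beta=L$ per sweep. As in Appendix B, each step lowers $U$ by at least $G_L(x)^2/(2L)$, so $O(BL\Delta/\epsilon^2)$ iterations suffice. ∎

## References

[1] I. Notarnicola, Y. Sun, G. Scutari, and G. Notarstefano, "Distributed big-data optimization via block communications," arXiv:1805.10654, 2018.

[2] I. Notarnicola, Y. Sun, G. Scutari, and G. Notarstefano, "Distributed big-data optimization via block-wise gradient tracking," arXiv:1808.07252, 2018.

[3] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

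[4] A. Patrascu and I. Necoara, "Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization," *J. Global Optim.*, 2015.

[5] P. Richtárik and M. Takáč, "Parallel coordinate descent methods for big data optimization," *Math. Program.*, 2016.

[6] K. Mishchenko, F. Hanzely, and P. Richtárik, "99% of distributed optimization is a waste of time: The issue and how to fix it," arXiv:1901.09437, 2019.

[7] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," *ICML*, 2021.

[8] R. Szlendak, A. Tyurin, and P. Richtárik, "Permutation compressors for provably faster distributed nonconvex optimization," *ICLR*, 2022.

[9] M. Safaryan, F. Hanzely, and P. Richtárik, "Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization," *NeurIPS*, 2021.

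[10] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

[11] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" arXiv:2305.16297, 2023.

[12] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[14] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points," Parts I and II, *Math. Program.*, 2020 and 2021.

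[16] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *FOCS*, 2023.

[17] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables*. American Mathematical Society, 1992.
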